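\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\begin{center}
{\Large\textbf{Distribution-free uniform in bandwidth consistency\\[1mm]
of local polynomial M-estimators}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
\textbf{Abstract:} We prove that local polynomial estimators defined by a general
loss function are strongly consistent in measure, uniformly in the bandwidth, for
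every design distribution, every dimension and every degree. This covers quantile,
robust, likelihood and least squares estimators. The proof rests on a maximal
inequality for local minimizers which needs neither linearity nor convexity. The
kernel is assumed to be Dini continuous, and we show that this condition is sharp.
\end{quote}

\section{Introduction}

Consider independent copies $(X_1,Y_1),(X_2,Y_2),\ldots$ of a random vector $(X,Y)$
in $\R^d\times\R^{d'}$. Write $P$ for its law and $\mu$ for the law of $X$. A
\emph{loss} is a Borel function $\ell:\R^{d'}\times\R\to[0,\infty)$ which is
continuous in its second argument. We wish to estimate
$$
\theta(x):=\operatorname*{argmin}_{t}\ \E[\ell(Y,t)\mid X=x].
$$
Depending on $\ell$, this is the regression function, a conditional quantile, or the
parameter of a conditional likelihood.

Let $\cP$ be the space of polynomials on $\R^d$ of degree at most $p$, and
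$D:=\dim\cP$. The local polynomial M-estimator of $\theta(x)$, with kernel $K$ and
bandwidth $h$, is $q(x)$, where $q\in\cP$ minimizes
\begin{equation}\label{crit}
\sum_{i=1}^n\ell\bigl(Y_i,q(X_i)\bigr)K\Bigl(\frac{x-X_i}{h}\Bigr);
\end{equation}
see \cite{Tsy}, \cite{TH}, \cite{Cha} and \cite{FG}. Fix $\kappa,r\in(0,1)$ and a
nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ satisfying the Dini condition
$\int_0^1\omega(t)\,dt/t<\infty$. We denote by $\cK$ the class of all kernels with
$$
0\le K\le1,\qquad K(u)\ge\kappa\ \text{ for }|u|\le r,\qquad
K(u)=0\ \text{ for }|u|\ge1,\leqno(K.i)
$$
$$
|K(u)-K(v)|\le\omega(|u-v|),\qquad u,v\in\R^d.\leqno(K.ii)
$$
After rescaling, the Epanechnikov, triangular, biweight and tricube kernels and their
products belong to such a class.

In practice $h$ depends on the data, and often on $x$. To cover all such choices at
once, Einmahl and Mason \cite{EM} developed a method for proving consistency
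uniformly in $h$. Dony, Einmahl and Mason \cite{DEM} applied it to the local
polynomial least squares estimator $\hat g_{n,h}$ of the regression function $g$ for
$d=1$. They obtained results of the form
\begin{equation}\label{dem}
\sup_{a_n\le h\le b_n}\ \sup_{x\in I}|\hat g_{n,h}(x)-g(x)|\longrightarrow0
\quad\text{a.s.},
\end{equation}
where $b_n\to0$ and, for bounded $Y$, $na_n/\log n\to\infty$. Their assumptions
include a continuous positive design density near the compact interval $I$. Guerre
and Sabbah \cite{GS} proved uniform in bandwidth results for local polynomial quantile
estimators, again with a positive density. In both papers the density serves to keep
the normalized local design matrix well conditioned. Particular degenerate designs
are treated in \cite{Gai} and \cite{BL}, and singular designs for local constant least
squares in \cite{SZ}.

A second line of work, begun by Stone \cite{Sto}, assumes nothing about $\mu$. It is
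mostly concerned with local averages; see \cite{DW}, \cite{GKKW} and, for certain
data-driven global bandwidths, \cite{KKW}. For degree $p\ge1$, the distribution-free
results we know of concern modified least squares estimators. Stone trims the local
linear weights, and Kohler \cite{Koh} bounds the coefficients of the polynomial. The
difficulty is that for a general $\mu$ the normalized local design matrix need not
converge, and can be arbitrarily ill conditioned at infinitely many scales.

We shall show that uniform in bandwidth consistency needs no assumption on $\mu$, no
regularity of $\theta$ and no modification of the estimator. It holds for every loss
that satisfies conditions of the type used by Wald \cite{Wal} for parametric
M-estimators. Uniformity in $x$, as in (\ref{dem}), is impossible in this generality.
We replace it by convergence in $\mu$-measure, and we do not obtain rates. For
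quantile, robust and logistic estimators of degree $p\ge1$, we know of no earlier
distribution-free result even for a single deterministic bandwidth sequence.

Our proof never inverts a design matrix. It shows that all the local fits, for all
bandwidths and kernels, are dominated pointwise by a bounded number of piecewise
polynomials, each of which has nearly minimal \emph{global} risk.

Section 2 contains the statements, and Sections 3 and 4 contain the proofs. Section 5
applies the results to data-driven bandwidths and to specific losses. Two standard
tools are recorded in the Appendix.

\section{General consistency results}

Put $\ell(y,\pm\infty):=\liminf_{t\to\pm\infty}\ell(y,t)$ and
$R(x,t):=\E[\ell(Y,t)\mid X=x]$, computed from a regular conditional distribution.
Our assumptions are:\medskip

(L.i) $\E\sup_{|t|\le c}\ell(Y,t)<\infty$ for every $c<\infty$;\medskip

(L.ii) for $\mu$-almost every $x$, the function $R(x,\cdot)$ has a unique minimizer
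$\theta(x)$ on $[-\infty,\infty]$, and $\theta(x)$ is finite.\medskip

A minimizer of (\ref{crit}) may fail to exist or to be unique. We therefore let
$\cQ_n(x,h,K)$ be the set of all $q\in\cP$ for which (\ref{crit}) exceeds its infimum
by at most $1$. This set is nonempty and contains every exact minimizer. Where
uncountable suprema occur, measures and integrals are understood as outer ones. Both
are continuous along increasing sequences.

\begin{theo}\label{t1}
Let $d\ge1$ and $p\ge0$, and assume (L.i) and (L.ii). Let $0<a_n\le b_n$ satisfy
$b_n\to0$ and $na_n^d\to\infty$. Then with probability 1, for every $\varepsilon>0$,
\begin{equation}\label{main}
\mu\Bigl\{x:\ \sup_{a_n\le h\le b_n}\ \sup_{K\in\cK}\ \sup_{q\in\cQ_n(x,h,K)}
|q(x)-\theta(x)|>\varepsilon\Bigr\}\longrightarrow0 .
\end{equation}
\end{theo}

\paragraph{Remark.} The condition $na_n^d\to\infty$ cannot be weakened. Without it, a
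uniform design leaves a positive fraction of the windows empty along a subsequence.
Note also that $\cK$ does not have polynomial covering numbers, in contrast with the
classes used in \cite{EM} and \cite{DEM}.\medskip

Theorem \ref{t1} has a deterministic counterpart. For a finite Borel measure $\nu$ on
$\R^d\times\R^{d'}$, let $\cQ_\nu(x,h,K)$ be the set of exact minimizers over $\cP$ of
\begin{equation}\label{critnu}
\int\ell\bigl(y,q(z)\bigr)K\Bigl(\frac{x-z}{h}\Bigr)\,d\nu(z,y).
\end{equation}
With $\sup\emptyset=0$, define
$$
\mathcal M(x):=\sup\{|q(x)|:q\in\cQ_\nu(x,h,K),\ h>0,\ K\in\cK\},\qquad
\ell_*(y,u):=\inf_{|t|\ge u}\ell(y,t),
$$
and $\ell_*(y,\infty):=\lim_{u\to\infty}\ell_*(y,u)$.

\begin{theo}\label{t2}
(a) There is a constant $C$, depending only on $d,p,\kappa,r,\omega$, such that for
every loss $\ell$ and every $\nu$,
\begin{equation}\label{max}
\int\ell_*\bigl(y,\mathcal M(x)/C\bigr)\,d\nu(x,y)\le C\int\ell(y,0)\,d\nu(x,y).
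\end{equation}
(b) Under (L.i) and (L.ii), for $\mu$-almost every $x$,
$$
\lim_{h\to0}\ \sup_{K\in\cK}\ \sup_{q\in\cQ_P(x,h,K)}|q(x)-\theta(x)|=0 .
$$
\end{theo}

\paragraph{Remark.} Take $\ell(y,t)=|y-t|^s$ with $0<s<\infty$, and let $\nu$ be the
law of $(X,f(X))$ with $f\in L_s(\mu)$. Then (a) gives
$\|\mathcal M\|_{L_s(\mu)}\le C_s\|f\|_{L_s(\mu)}$, and (b) is a differentiation
theorem for best local $L_s$ approximation by polynomials, valid for every $\mu$.

The closest earlier inequality is the matrix-weighted Doob inequality of Petermichl,
Pott and Reguera \cite{PPR}, which builds on Culiuc and Treil \cite{CT}. In our
language it concerns quadratic loss and dyadic windows. The corresponding convex body
maximal operator is unbounded \cite{NPST}, which rules out the usual approach of
putting absolute values inside the averages. For best $L_s$ predictors along a
filtration, the analogue of the case $p=0$, see Ando and Amemiya \cite{AA}.\medskip

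The Dini condition cannot be relaxed, even for medians or means of noiseless data.

\begin{theo}\label{t3}
Let $d\ge2$, $p\ge1$ and $\ell(y,t)=|y-t|^s$ with $s\in\{1,2\}$. Let $K(u)=k(|u|)$,
where $k:[0,\infty)\to[0,1]$ is nonincreasing, is continuous and positive on $[0,1)$,
vanishes on $(1,\infty)$, and satisfies
\begin{equation}\label{edge}
\int_0^1\frac{k(t)}{1-t}\,dt=\infty .
\end{equation}
Let $0<a_n\le b_n\to0$ with $b_n/a_n\to\infty$. Then there are a compactly supported
$\mu$, a continuous $g$ and integers $n_1<n_2<\cdots$ with the following property.
If $Y=g(X)$, then with probability 1, for all large $j$,
$$
\mu\Bigl\{x:\ \sup_{a_{n_j}\le h\le b_{n_j}}\ \inf_{q\in\cQ_{n_j}(x,h,K)}
|q(x)-g(x)|>j\Bigr\}\ge\frac12 .
$$
\end{theo}

\paragraph{Remark.} Theorem \ref{t3} applies to the uniform kernel on the ball.
Suppose that $k$ is as in the theorem, except that it is concave on $[0,1)$ and the
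integral in (\ref{edge}) is finite. Then $k(1-)=0$, and (K.ii) holds with
$\omega(t)=k((1-t)_+)$. Hence, for concave profiles, $d\ge2$ and $p\ge1$,
distribution-free uniform in bandwidth consistency holds \emph{if and only if} this
integral is finite.

\section{Proof of Theorems 1 and 2}

\subsection{Domination by piecewise polynomials}

For $h>0$ let $j(h)$ be the integer $j$ with $2^{-j-4}<h\le2^{-j-3}$. We use the
$2^d$ dyadic grids of Lemma A.1. If $\cD$ is one of them, $\cD_j$ denotes its cubes
of side $2^{-j}$. Call $(x,h)$ \emph{adapted} to $\cD$ if the ball $B(x,h)$ lies in a
cube of $\cD_{j(h)}$. By Lemma A.1, every pair $(x,h)$ is adapted to at least one
grid.

Fix a grid $\cD$, a measure $\nu$, integers $j_0\le j_1$, and a finite union $\Omega$
of cubes of $\cD_{j_0}$, with volume $|\Omega|$. All cubes below belong to $\cD$ and
lie in $\Omega$. For $j\ge j_0$, let $\cP_j$ be the space of functions on $\Omega$
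that agree with an element of $\cP$ on each cube of $\cD_j$. Set
$$
L(B,f):=\int1_B(x)\,\ell(y,f(x))\,d\nu(x,y),\qquad L(f):=L(\Omega,f),\qquad
L_j:=\inf_{f\in\cP_j}L(f).
$$
Choose an integer $m_0$ with $16\sqrt d\,2^{-m_0}\le r$, and put
$$
\omega_m:=\kappa^{-1}\omega\bigl(16\sqrt d\,2^{-m}\bigr)+1\{m<m_0\},\qquad m\ge0 .
$$
The Dini condition gives $\sum_m\omega_m<\infty$. Finally, fix a norm $\|\cdot\|$ on
$\cP$ and let $N:=2^D-1$.

\begin{prop}\label{p1}
Let $\gamma\ge0$, $T<\infty$ and $\varphi\in\cP_{j_0}$ with $L(\varphi)<\infty$. There
are $f_1,\ldots,f_N\in\cP_{j_1+m_0}$ with the following two properties.

(i) Let $x\in\Omega$ and $K\in\cK$, and let $(x,h)$ be adapted to $\cD$ with
$j_0\le j(h)\le j_1$. If $q$ minimizes (\ref{critnu}) to within $\gamma$ and
$\|q\|\le T$, then
\begin{equation}\label{dom}
|q(x)-\varphi(x)|\le C_0\max_{1\le l\le N}|f_l(x)-\varphi(x)| .
\end{equation}

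(ii) We have
\begin{equation}\label{risk}
\sum_{l=1}^NL(f_l)\le NL(\varphi)+C_1\Bigl(\gamma|\Omega|2^{j_1d}
+\sum_{m\ge0}\omega_m\bigl(L(\varphi)-L_{j_1+m+1}\bigr)\Bigr).
\end{equation}
Here $C_0=2D\,15^D$, and $C_1$ depends only on $d,p,\kappa,r$.
\end{prop}

The proof needs two lemmas. The first says that a kernel fit is almost optimal on a
small cube around $x$. For a cube $J$ of side at most $2^{-j_0}$, put
$$
L^*(J):=\inf_{q\in\cP}L(J,q),\qquad \mathcal E(J,q):=L(J,q)-L^*(J),\qquad
e(J):=L^*(J)-\sum_{J'}L^*(J'),
$$
where $J'$ runs over the children of $J$. These quantities are nonnegative, and
$L^*(J)\le L(\varphi)<\infty$. Suppose that a partition $\Pi$ of a cube $Q$ is obtained
by successively splitting the cubes of a finite family $\cJ$ into their children. By
telescoping,
\begin{equation}\label{tel}
\sum_{B\in\Pi}\mathcal E(B,q)=\mathcal E(Q,q)+\sum_{J\in\cJ}e(J).
\end{equation}

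\begin{lem}\label{l1}
Let $A\subset Q$ be such cubes. Let $w:\R^d\to[0,1]$ be continuous, zero outside $Q$,
and at least $\kappa$ on $A$. If $q$ minimizes
$L_w(q):=\int w(x)\ell(y,q(x))\,d\nu$ over $\cP$ to within $\gamma$, then
$$
\mathcal E(A,q)\le\frac1\kappa\Bigl(\gamma+\sum_{J\subset Q}\osc_J(w)\,e(J)\Bigr)
+\sum_{A\subsetneq J\subset Q}e(J),
$$
where $\osc_J(w):=\sup_Jw-\inf_Jw$.
\end{lem}

\begin{proof}
For $0<\lambda<1$, the open set $U_\lambda:=\{w>\lambda\}\subset Q$ is the disjoint
union of the family $\cW_\lambda$ of maximal cubes contained in it. Put
$F_\lambda(q'):=\sum_{W\in\cW_\lambda}\mathcal E(W,q')\ge0$. Since
$w=\int_0^11_{U_\lambda}\,d\lambda$,
\begin{equation}\label{layer}
L_w(q')=\int_0^1F_\lambda(q')\,d\lambda
+\int_0^1\sum_{W\in\cW_\lambda}L^*(W)\,d\lambda,\qquad q'\in\cP .
\end{equation}
The last term is at most $L^*(Q)$ and does not depend on $q'$.

Let $\cJ_\lambda$ consist of the cubes $J\subset Q$ which meet both $U_\lambda$ and its
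complement. This family is closed under taking ancestors within $Q$, and it contains
every strict ancestor within $Q$ of a cube of $\cW_\lambda$. Splitting its members of
side greater than $2^{-i}$ therefore gives a partition of $Q$ which contains all
$W\in\cW_\lambda$ of side at least $2^{-i}$. Applying (\ref{tel}) and letting
$i\to\infty$, we get
$$
F_\lambda(q')\le\mathcal E(Q,q')+\sum_{J\in\cJ_\lambda}e(J).
$$
If $J\in\cJ_\lambda$, then $\inf_Jw\le\lambda<\sup_Jw$. We integrate over $\lambda$ and
choose $q'$ with $\mathcal E(Q,q')$ arbitrarily small. In view of (\ref{layer}), the
given $q$ satisfies
\begin{equation}\label{up}
\int_0^1F_\lambda(q)\,d\lambda\le\gamma+\sum_{J\subset Q}\osc_J(w)\,e(J).
\end{equation}

If $\lambda<\kappa$, then $A$ lies in some $W\in\cW_\lambda$. Apply (\ref{tel}) to $W$,
splitting the strict ancestors of $A$ within $W$. This gives
$$
\mathcal E(A,q)\le\mathcal E(W,q)+\sum_{A\subsetneq J\subset W}e(J)
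\le F_\lambda(q)+\sum_{A\subsetneq J\subset Q}e(J).
$$
Average over $\lambda\in(0,\kappa)$ and use (\ref{up}).
\end{proof}

The second lemma says that a sequence of vectors can be summarized online by
boundedly many of its terms. Results of this kind are known in computational geometry
as streaming coresets for directional width. See Agarwal, Har-Peled and Varadarajan
\cite{AHV} and, for memory independent of the length of the sequence, Chan
\cite{Chan}. We give a short proof of the version we need. The idea of combining
doubling with induction on the dimension comes from \cite{Chan}.

\begin{lem}\label{l2}
Let $V$ be a real vector space of dimension $D$. There is a rule which assigns to each
finite sequence $\beta_1,\ldots,\beta_k$ in $V$ an index set
$I_k=I(\beta_1,\ldots,\beta_k)$ such that
$$
I_0=\emptyset,\qquad I_k\subset I_{k-1}\cup\{k\},\qquad\#I_k\le2^D-1,
$$
and such that for every seminorm $|\cdot|$ on $V$, with $\max\emptyset=0$,
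$$
\max_{i\le k}|\beta_i|\le15^D\max_{i\in I_k}|\beta_i| .
$$
\end{lem}

\begin{proof}
For $D=0$ take $I_k=\emptyset$. Let $D\ge1$, and let $\pi$ be a nonzero linear
functional on $V$, with null space $V'$. Start with the pivot $u_0=\beta_0:=0$, and at
step $k$ set
$$
(u_k,v_k):=\begin{cases}(\beta_k,u_{k-1})&\text{if }|\pi(\beta_k)|>2|\pi(u_{k-1})|,\\
(u_{k-1},\beta_k)&\text{otherwise.}\end{cases}
$$
Let $\iota(k)$ be the last step $i\le k$ at which the first case occurred, or $0$ if
there is none. Thus $u_k=\beta_{\iota(k)}$. Put
$c_k:=\pi(v_k)/\pi(u_k)$, with $0/0=0$, and $\beta_k':=v_k-c_ku_k\in V'$. We always
have $|c_k|\le2$, and $|c_k|\le1/2$ in the first case.

Let $I_k'$ be the sets which the rule for $V'$ assigns to $\beta_1',\ldots,\beta_k'$,
and define
$$
I_k:=\Bigl(\{\iota(k)\}\cup\bigcup_{i\in I_k'}\{i,\iota(i-1)\}\Bigr)\setminus\{0\}.
$$
Then $\#I_k\le1+2(2^{D-1}-1)=2^D-1$. Since $\iota(k)\in\{\iota(k-1),k\}$ and
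$I'_k\subset I'_{k-1}\cup\{k\}$, we also have $I_k\subset I_{k-1}\cup\{k\}$.

Let $a:=\max_{i\in I_k}|\beta_i|$. As $\{u_i,v_i\}=\{\beta_i,\beta_{\iota(i-1)}\}$, we
have $|\beta_i'|\le3a$ for $i\in I_k'$. By the induction hypothesis,
$|\beta_i'|\le a':=3\cdot15^{D-1}a$ for all $i\le k$. Now $|u_k|\le a\le2a'$, and
$|u_{i-1}|\le a'+|u_i|/2$ whenever the pivot changes at step $i$. Backward induction
gives $|u_i|\le2a'$ for all $i\le k$. Hence
$|v_i|\le a'+2|u_i|\le5a'=15^Da$. Each $\beta_i$ is either $u_i$ or $v_i$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p1}]
Let $\mathcal A$ be the family of cubes $A\in\cD_{j+m_0}$ with $j_0\le j\le j_1$. For
such an $A$, with ancestor $Q\in\cD_j$, put
$$
\eta_A:=\frac\gamma\kappa+\sum_{m\ge0}\omega_m\sum_{J\in\cD_{j+m},\,J\subset Q}e(J),
\qquad
\Gamma_A:=\{q\in\cP:\|q\|\le T,\ \mathcal E(A,q)\le\eta_A\}.
$$
We have $\sum_{J\in\cD_i}e(J)=L_i-L_{i+1}$ and $L_i\le L(\varphi)$ for $i\ge j_0$.
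Summing over $A$ and telescoping in $j$, we obtain
\begin{equation}\label{eta}
\sum_{A\in\mathcal A}\eta_A\le2^{m_0d}\Bigl(\frac{2\gamma}{\kappa}|\Omega|2^{j_1d}
+\sum_{m\ge0}\omega_m\bigl(L(\varphi)-L_{j_1+m+1}\bigr)\Bigr).
\end{equation}

Let $x,h,K,q$ be as in (i), let $j=j(h)$, and let $A\in\cD_{j+m_0}$ contain $x$. The
weight $w=K((x-\cdot)/h)$ vanishes outside $Q$, because $(x,h)$ is adapted. It is at
least $\kappa$ on $A$, because $A$ has diameter at most $rh$. Moreover,
$\osc_J(w)\le\omega(16\sqrt d\,2^{-m})$ for $J\in\cD_{j+m}$. Lemma \ref{l1} therefore
shows that
\begin{equation}\label{member}
q\in\Gamma_A .
\end{equation}

We now work inside one cube of $\cD_{j_0}$, where $\varphi$ is a single polynomial.
The set $\Gamma_A-\varphi$ is bounded. Choose from it a basis of its linear span whose
determinant, in absolute value, is at least half the supremum over all such bases.
(This is a barycentric spanner in the sense of \cite{AK}. It is empty if the span is
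$\{0\}$.) By Cramer's rule, each element of $\Gamma_A-\varphi$ is a combination of
these at most $D$ vectors with coefficients in $[-2,2]$.

Go down the tree of cubes, carrying $N$ registers which initially all contain
$\varphi$. Each child inherits a copy of the registers of its parent, together with the
sequence fed so far to the rule of Lemma \ref{l2}. On reaching $A\in\mathcal A$, feed
the chosen basis vectors $q'-\varphi$ to the rule, one at a time. If the index of
$q'-\varphi$ is retained, write $q'$ into a register which is not needed for another
retained index. Such a register exists because $\#I_k\le N$. Since discarded indices
never return, the registers always contain all the retained polynomials.

On each cube of $\cD_{j_1+m_0}$, let $f_l$ be the final content of register $l$. By
(\ref{member}) and Lemma \ref{l2}, applied to the seminorm $\beta\mapsto|\beta(x)|$, we
obtain (\ref{dom}).

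To prove (ii), follow the sum of $L(B,\text{content of register }l)$ over all $l$ and
all current cubes $B$. It starts at $NL(\varphi)$ and ends at $\sum_lL(f_l)$. Passing
from a cube to its children does not change it. When $q'\in\Gamma_A$ overwrites a
polynomial $q''$ at $A$, the sum increases by at most $\eta_A$, since
$$
L(A,q')\le L^*(A)+\eta_A\le L(A,q'')+\eta_A .
$$
(This step is in the spirit of the ``be the leader'' argument of \cite{KV}.) At most
$D$ registers are overwritten at $A$. Thus
$\sum_lL(f_l)\le NL(\varphi)+D\sum_A\eta_A$, and (\ref{risk}) follows from
(\ref{eta}).
\end{proof}

\subsection{The maximal inequality}

We prove Theorem \ref{t2}(a), assuming that the right side of (\ref{max}) is finite.
For a grid $\cD$, an integer $i\ge1$ and $|x|<i$, let $\mathcal M_{\cD,i}(x)$ be the
supremum defining $\mathcal M(x)$, restricted to $\|q\|\le i$, $|j(h)|\le i$ and
$(x,h)$ adapted to $\cD$. Put $\mathcal M_{\cD,i}(x)=0$ for $|x|\ge i$.

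Apply Proposition \ref{p1} with $\varphi=0$, $\gamma=0$, $T=j_1=-j_0=i$ and
$\Omega\supset B(0,i)$, and extend the $f_l$ by zero outside $\Omega$. By (\ref{dom}),
$$
\ell_*\bigl(y,\mathcal M_{\cD,i}(x)/C_0\bigr)\le\sum_{l=1}^N\ell(y,f_l(x)).
$$
By (\ref{risk}), the integral of the right side is at most
$C_2\int\ell(y,0)\,d\nu$, where
$$
C_2:=N+C_1\sum_{m\ge0}\omega_m .
$$
The functions $\mathcal M_i:=\max_{\cD}\mathcal M_{\cD,i}$ increase to $\mathcal M$.
Since $\ell_*(y,\cdot)$ is nondecreasing,
$\lim_i\ell_*(y,\mathcal M_i/C_0)\ge\ell_*(y,\mathcal M/(2C_0))$. Monotone convergence
gives (\ref{max}) with $C=2C_0\vee2^dC_2$. \hfill$\Box$

\subsection{Consistency}

Assume (L.i) and (L.ii). Fix a grid $\cD$ and a cube $\Omega\in\cD_0$, and put
$$
R^*:=\E[1_\Omega(X)\ell(Y,\theta(X))]\le\E\,\ell(Y,0)<\infty .
$$
For integers $M\ge1$ and $t\in[-\infty,\infty]$, define
$$
\ell_M(y,t):=M\wedge\inf_{t'\in\R}\bigl\{\ell(y,t')+M|\arctan t-\arctan t'|\bigr\}.
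$$
These functions are $M$-Lipschitz in $\arctan t$, and they increase to $\ell$ as
$M\to\infty$. Write $\bar L_M(f):=\E[1_\Omega(X)\ell_M(Y,f(X))]$.

\begin{lem}\label{l3}
For every $\varepsilon>0$ there are $M$ and $\delta>0$ such that every Borel
$f:\Omega\to\R$ satisfies $\bar L_M(f)\ge R^*-\varepsilon$ and
\begin{equation}\label{ident}
\bar L_M(f)\le R^*+2\delta\quad\Longrightarrow\quad
\mu\{x\in\Omega:|f(x)-\theta(x)|\ge\varepsilon\}\le\varepsilon .
\end{equation}
\end{lem}

\begin{proof}
The functions $R_M(x,t):=\E[\ell_M(Y,t)\mid X=x]$ are continuous in
$t\in[-\infty,\infty]$ and increase to $R(x,t)$. On any compact set, their minima
therefore increase to the minimum of $R(x,\cdot)$, which is attained. Hence, for
almost every $x$,
$$
u_M(x):=\min_tR_M(x,t)\uparrow R(x,\theta(x)),
$$
and by (L.ii)
$$
\Delta_M(x):=\min_{|t-\theta(x)|\ge\varepsilon}R_M(x,t)-u_M(x)
$$
tends to a limit in $(0,\infty]$. So there is $c>0$ such that
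$\mu\{\Delta_M\le c\}\le\varepsilon/2$ for all large $M$. Take such an $M$ with
$\int_\Omega u_M\,d\mu>R^*-\min(\varepsilon,c\varepsilon/4)$. This gives the first
claim. If the conclusion of (\ref{ident}) fails, then
$$
\bar L_M(f)\ge\int_\Omega u_M\,d\mu+c\varepsilon/2>R^*+c\varepsilon/4 .
$$
Thus $\delta=c\varepsilon/8$ will do.
\end{proof}

Fix $\varepsilon>0$, and take $M$ and $\delta$ from Lemma \ref{l3}. There are
$j_0\ge0$ and $\varphi\in\cP_{j_0}$ with
\begin{equation}\label{phi}
\E[1_\Omega(X)\ell(Y,\varphi(X))]\le R^*+\delta/(2C_2).
\end{equation}
Indeed, the risk of $\theta_c:=\theta\,1\{|\theta|\le c\}$ tends to $R^*$ as
$c\to\infty$. The $\mu$-averages of $\theta_c$ over the cubes of $\cD_j$ are bounded by
$c$, and they converge to $\theta_c$ almost everywhere by the martingale convergence
theorem. Their risks converge to that of $\theta_c$ by (L.i).

\begin{proof}[Proof of Theorem \ref{t1}]
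Let $\nu=P_n$ be the empirical measure, $\gamma=1/n$ and $j_1=j(a_n)$. Then
$2^{j_1d}=o(n)$. For large $n$ we have $j_0\le j(h)\le j_1$ for all $h\in[a_n,b_n]$.

For each fixed $m\ge0$, the space $\cP_{j_1+m}$ has dimension $o(n)$. By Inequality
A.1 and the Borel--Cantelli lemma, with probability 1, for all $m$ and $M'$,
\begin{equation}\label{ulln}
\sup_{f\in\cP_{j_1+m}}\Bigl|\frac1n\sum_{i=1}^n1_\Omega(X_i)\ell_{M'}(Y_i,f(X_i))
-\bar L_{M'}(f)\Bigr|\longrightarrow0 .
\end{equation}
We have $\ell\ge\ell_{M'}$, and the first claim of Lemma \ref{l3} is available for
every $\varepsilon$. Therefore
\begin{equation}\label{low}
\liminf_{n\to\infty}L_{j_1+m}\ge R^*\qquad\text{for every fixed }m\ge0 .
\end{equation}
By the strong law of large numbers and (\ref{phi}), almost surely
$\lim_nL(\varphi)\le R^*+\delta/(2C_2)$.

The differences $L(\varphi)-L_{j_1+m+1}$ in (\ref{risk}) are bounded by $L(\varphi)$,
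and $\gamma2^{j_1d}\to0$. By (\ref{low}) and Fatou's lemma for the sum over $m$, the
right side of (\ref{risk}) has upper limit at most $NR^*+\delta/2$. Each term on its
left side is at least $L_{j_1+m_0}\ge R^*-o(1)$. So for all $n$ beyond a threshold
which does not depend on $T$,
$$
L(f_l)\le R^*+\delta\quad\text{and, by (\ref{ulln}),}\quad
\bar L_M(f_l)\le R^*+2\delta,\qquad l=1,\ldots,N .
$$
By (\ref{ident}), the functions $f_1,\ldots,f_N$ and $\varphi$ are all within
$\varepsilon$ of $\theta$ outside a subset of $\Omega$ of measure at most
$(N+1)\varepsilon$. Outside this set, (\ref{dom}) gives
\begin{equation}\label{fin}
|q(x)-\theta(x)|\le(2C_0+1)\varepsilon
\end{equation}
for all $K\in\cK$, all $h\in[a_n,b_n]$ with $(x,h)$ adapted to $\cD$, and all
$q\in\cQ_n(x,h,K)$ with $\|q\|\le T$. The set of $x$ at which some such $q$ violates
(\ref{fin}) increases with $T$. The same bound on its measure therefore holds without
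the restriction on $\|q\|$.

Letting $\varepsilon\to0$ along a sequence, we obtain (\ref{main}) restricted to
$x\in\Omega$ and to pairs adapted to $\cD$. Finitely many cubes of $\cD_0$ carry all
but an arbitrarily small part of $\mu$, and every pair is adapted to one of the $2^d$
grids. The theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}(b)]
Take $\nu=P$ and $\gamma=0$. Now $L(f)\ge R^*$ for every $f$. So (\ref{risk}) and
(\ref{phi}) give $\bar L_M(f_l)\le L(f_l)\le R^*+\delta$, whatever $j_1$ and $T$ are.
Argue as above and let $j_1,T\to\infty$. Outside a subset of $\Omega$ of measure at
most $(N+1)\varepsilon$, (\ref{fin}) then holds for all $K\in\cK$, all adapted pairs
with $j(h)\ge j_0$, and all $q\in\cQ_P(x,h,K)$. Since $\varepsilon$, $\Omega$ and $\cD$
are arbitrary, the upper limit of the error as $h\to0$ is zero almost everywhere.
\end{proof}

\section{Proof of Theorem 3}

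We first build a finite configuration in which one light point spoils the fit on a set
of much larger weight. We then repeat such configurations at smaller and smaller
scales.

\subsection{A finite configuration}

\begin{lem}\label{l4}
For every $\lambda\ge1$ there are a finite set $Z\subset\R^d$ with positive probability
weights $w$, two points $z^+,z^-\in Z$ of equal weight, and a set
$G\subset Z':=Z\setminus\{z^+,z^-\}$ with $w(G)\ge\lambda w(z^+)$, such that each
$x\in G$ has a bandwidth $h(x)$ with the following properties. Put
$$
W(z):=w(z)K\Bigl(\frac{x-z}{h(x)}\Bigr),\qquad
S(q):=\sum_{z\in Z'}\frac{W(z)}{W(z^+)}|q(z)|^s .
$$

(i) $W(z^+)>0=W(z^-)$, and no $z\in Z$ has $|z-x|=h(x)$.

(ii) Some $q\in\cP$ has $q(z^+)=1$ and $S(q)\le1/2$.

(iii) The set $\{q\in\cP:1/8\le q(z^+)\le2,\ S(q)\le2\}$ is bounded, and each of its
elements satisfies $q(x)>\lambda$.
\end{lem}

\begin{proof}
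We use unnormalized weights, since only their ratios matter. Put $\Lambda:=20\lambda$,
$c:=\Lambda^{-2p}/16$ and $k_i:=k(1-\Lambda^{-i}/2)$. By (\ref{edge}) and the
monotonicity of $k$, $\sum_ik_i=\infty$. Choose $m$ with
$c\sum_{i=1}^mk_i\ge2\lambda$.

Call $i\le m$ \emph{good} if $\sum_{j=1}^ik_j2^{j-i}\le4k_i$. The left sides add up,
over $i\le m$, to at most $2\sum_{i\le m}k_i$. So the good indices carry at least half
of $\sum_{i\le m}k_i$. With $e_1,e_2$ the first two unit vectors, set
$$
z^+:=e_1+e_2,\quad z^-:=-e_1,\quad x_i:=\Lambda^ie_1,\qquad
w(z^\pm):=1,\quad w(x_i):=ck_i\quad(1\le i\le m).
$$
Let $G:=\{x_i:i\text{ good}\}$, so that $w(G)\ge\lambda$.

For a small $\vartheta>0$, let $B_i$ be the open ball with centre $x_i$ and radius
$h(x_i):=\Lambda^i\cos\vartheta$. Note that $|z^+-x_i|<\Lambda^i-1/2$. So if
$\vartheta$ is small, $B_i$ contains $x_1,\ldots,x_i$ and $z^+$, and the kernel weight
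of $z^+$ is at least $k_i$. The closure of $B_i$ contains neither $z^-$ nor any $x_j$
with $j>i$.

The line through $0$ with direction $e_1\sin\vartheta+e_2\cos\vartheta$ is tangent to
all the $B_i$. The points of tangency are distinct, since they lie at the distances
$\Lambda^i\sin\vartheta$ from $0$. Near them we can choose nonempty open sets
$$
U_i\subset B_i\setminus\bigcup_{j\ne i}\overline{B_j}
$$
which shrink to the origin as $\vartheta\to0$.

For good $i$, consider the linear function
$v_i(u):=(u_2+\Lambda^{1-i}u_1)/(1+\Lambda^{1-i})$. It satisfies $v_i(z^+)=1$,
$v_i(x_i)\ge10\lambda$ and
$$
\sum_{j\le i}w(x_j)|v_i(x_j)|^{ps}\le c\Lambda^{2p}\sum_{j\le i}k_j2^{j-i}\le k_i/4 .
$$
Choose distinct numbers $c_1,\ldots,c_p\in v_i(U_i)$ and put
$q_i:=\prod_{l=1}^p(v_i-c_l)/(1-c_l)$. Then $q_i\to v_i^p$ as $\vartheta\to0$. We fix
$\vartheta$ so small that
$$
q_i(z^+)=1,\qquad q_i(x_i)\ge9\lambda,\qquad
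\sum_{j\le i}w(x_j)|q_i(x_j)|^s\le k_i/2 .
$$

An element of $\cP$ which vanishes on $U_i\cap\{q_i=0\}$ vanishes on $p$ distinct
hyperplanes, and so is a multiple of $q_i$. As $\cP$ has finite dimension, some finite
subset $Z_i$ of $U_i\cap\{q_i=0\}$ has the same property. Let $Z$ consist of $z^\pm$,
the points $x_1,\ldots,x_m$, and the sets $Z_i$ for good $i$. Give each point of
$\bigcup_iZ_i$ a large weight $H$.

For $x=x_i\in G$, property (i) is clear, and (ii) holds with $q=q_i$. The expression
$|q(z^+)|+\sum_{z\in Z_i}|q(z)|$ is a norm on $\cP$. Hence the set in (iii) is bounded,
and $q-q(z^+)q_i\to0$ uniformly on it as $H\to\infty$. On this set, therefore,
$q(x_i)\ge9\lambda/8-o(1)>\lambda$.
\end{proof}

\subsection{Construction of the distribution}

For $j\ge1$ take the configuration of Lemma \ref{l4} with $\lambda=\lambda_j:=50j^2$.
Divide the positive integers into consecutive blocks, the $j$-th having length
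$\lceil2/w(G)\rceil$ for this configuration. Let $\xi_1,\xi_2,\ldots$ be independent
``digits'', where $\xi_i$ has the law $w$ of the $j$-th configuration when $i$ is in
block $j$.

Let $\tau$ be the first $i$ with $\xi_i\in\{z^+,z^-\}$. Put $Y:=\pm1/j$ if $\tau$ is in
block $j$ and $\xi_\tau=z^\pm$, and put $Y:=0$ if $\tau=\infty$. We have
$\PP\{\tau<\infty\}\le\sum_j6/\lambda_j<1/4$. The probability that no digit of block
$j$ lies in $G$ is at most $e^{-2}<1/4$. Hence
\begin{equation}\label{half}
\PP\{\tau=\infty\text{ and }\xi_i\in G\text{ for some }i\text{ in block }j\}\ge1/2 .
\end{equation}

We set $X:=\sum_it_i\xi_i$, with scales $t_i>0$ still to be chosen. Given any numbers
$\delta_i>0$, there are $\rho_i>0$ such that the inequalities $t_{i+1}\le\rho_it_i$,
$i\ge1$, imply the following.\smallskip

(a) The remainder $t_i^{-1}\sum_{l>i}t_l\xi_l$ has norm at most $\delta_i$.\smallskip

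(b) If two digit sequences differ before index $i$, the corresponding points are at
distance greater than $t_i\max_{z\in G}h(z)$, where $G$ and $h$ belong to the
configuration of $\xi_i$.\smallskip

\noindent The map from digit sequences to points is then a homeomorphism onto a compact
set. As $Y$ is a continuous function of the digits, we have $Y=g(X)$ with $g$
continuous.

Fix $i$ in block $j$, and a point $x$ of the support whose digits satisfy $\tau>i$ and
$\xi_i=z_0\in G$. Let $\pi$ be the probability of its first $i-1$ digits, and put
$o:=\sum_{l<i}t_l\xi_l$. Let $W$ and $S$ be as in Lemma \ref{l4}, for the point $z_0$.
We use the bandwidth $t_ih(z_0)$, and write the candidate polynomials as
$j^{-1}q((\cdot-o)/t_i)$.

By (b), only observations sharing the first $i-1$ digits of $x$ enter (\ref{crit}), and
these satisfy $|jY_l|\le1$. Subtract from (\ref{crit}) its value at $q=0$ and multiply
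by $j^s/(n\pi W(z^+))$. The result is the convex function
$$
\Psi_n(q):=\frac1{n\pi W(z^+)}\sum_lK\Bigl(\frac{\zeta-\zeta_l}{h(z_0)}\Bigr)
\bigl(|jY_l-q(\zeta_l)|^s-|jY_l|^s\bigr).
$$
Here the sum runs over those observations, $\zeta:=(x-o)/t_i$ and
$\zeta_l:=(X_l-o)/t_i$.

Let $\Psi_n^0$ be obtained by replacing $\zeta$ and $\zeta_l$ with the $i$-th digits of
$x$ and $X_l$. It does not depend on the scales. By the strong law and convexity, it
converges almost surely, uniformly on compact sets, to
$$
\Psi(q):=|1-q(z^+)|^s-1+\sum_{z\in Z'}\frac{W(z)}{W(z^+)}\,\psi(q(z)),
$$
where $\psi(t):=\E\bigl[\,|jY-t|^s-|jY|^s\mid\tau>i\bigr]$. Given $\tau>i$, the
variable $Y$ is symmetric and vanishes with probability at least $3/4$. It follows that
$|t|^s/2\le\psi(t)\le|t|^s$ for $s=1,2$.

By Lemma \ref{l4}(ii), some $q_0$ has $\Psi(q_0)\le-1/2$. Every $q$ in
$\mathcal C:=\{\Psi\le-1/4\}$ satisfies $|1-q(z^+)|^s\le3/4$ and $S(q)\le2$. So by
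Lemma \ref{l4}(iii), $\mathcal C$ is compact and $q(z_0)>\lambda_j$ on $\mathcal C$.

By Lemma \ref{l4}(i), $K$ is continuous at the points $(z_0-z)/h(z_0)$, $z\in Z$. We
can therefore choose $\delta_i$, depending only on the configurations, so that (a) has
two consequences. First, $q(\zeta)>\lambda_j$ for all $q\in\mathcal C$. Second,
$|\Psi_n-\Psi_n^0|\le1/40$ on $\mathcal C$ whenever the sum has at most $2n\pi$ terms.
These choices fix the $\rho_i$.

Within each block take $t_{i+1}=\rho_it_i$. We choose $n_j$ and the first scale of
block $j$ successively in $j$. There are only finitely many digit strings
$(\xi_1,\ldots,\xi_i)$ of the above kind with $i$ in block $j$. So if $n=n_j$ is large,
then with probability at least $1-2^{-j}$ we have, for all of them:
\begin{itemize}
\item the sum has at most $2n\pi$ terms;
\item $|\Psi_n^0-\Psi|\le1/40$ on $\mathcal C$;
\item $j^s/(n\pi W(z^+))\le1/20$.
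\end{itemize}
Since $b_n\to0$ and $b_n/a_n\to\infty$, for large $n_j$ we can also choose the first
scale of the block so that it obeys $t_i\le\rho_{i-1}t_{i-1}$ and all the bandwidths
$t_ih(z_0)$ of the block lie in $[a_{n_j},b_{n_j}]$.

On the event just described, $\Psi_n(q_0)\le-9/20$, while $\Psi_n\ge-6/20$ wherever
$\Psi=-1/4$. By convexity along rays from $q_0$, we have $\Psi_n\ge-6/20$ outside
$\mathcal C$. The elements of $\cQ_n(x,t_ih(z_0),K)$ correspond to polynomials $q$ that
minimize $\Psi_n$ to within $1/20$. These $q$ lie in $\mathcal C$, so every fitted value
at $x$ exceeds $\lambda_j/j=50j$. As $g(x)=0$ when $\tau=\infty$, the theorem follows
from (\ref{half}) and the Borel--Cantelli lemma. \hfill$\Box$

\section{Application to local polynomial estimators}

\subsection{Data-driven bandwidths}

Let $\hat h_n(x)>0$, $\hat K_{n,x}\in\cK$ and
$\hat q_{n,x}\in\cQ_n(x,\hat h_n(x),\hat K_{n,x})$ be arbitrary measurable functions of
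$x$ and the sample. Put $\hat\theta_n(x):=\hat q_{n,x}(x)$.

\begin{cor}\label{c1}
Assume (L.i) and (L.ii). Suppose that with probability 1, $\hat h_n\to0$ and
$n\hat h_n^d\to\infty$ in $\mu$-measure. Then with probability 1,
$\hat\theta_n\to\theta$ in $\mu$-measure.
\end{cor}

\begin{proof}
The random variables
$\inf\{\varepsilon>0:\mu\{\hat h_n\vee(n\hat h_n^d)^{-1}>\varepsilon\}\le\varepsilon\}$
tend to $0$ almost surely. By Egorov's theorem, on an event of probability arbitrarily
close to 1 they are smaller than nonrandom numbers $\varepsilon_n\to0$. We may take
$\varepsilon_n\ge n^{-1/(d+1)}$. Now apply Theorem \ref{t1} with
$a_n=(n\varepsilon_n)^{-1/d}$ and $b_n=\varepsilon_n$.
\end{proof}

Thus the two classical bandwidth conditions suffice however the bandwidth is selected.
Bandwidth matrices with bounded condition number are also covered. Indeed, for
$K\in\cK$ and fixed $c>0$, the kernels $K(A^{-1}\cdot)$, where $A$ has singular values
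in $[c,1]$, lie in a single class of the form (K.i)--(K.ii).

\subsection{Specific losses}

Suppose that $\ell(y,\cdot)$ is convex. It is then enough to check that
$\E\,\ell(Y,t)<\infty$ for each real $t$, and that $R(x,\cdot)$ has a unique minimizer
on $\R$ for almost every $x$. Condition (L.i) follows from convexity. If
$R(x,+\infty)$ were finite, then $\ell(Y,\cdot)$ would be nonincreasing almost surely
given $X=x$. So would $R(x,\cdot)$, contrary to uniqueness. The same argument applies
at $-\infty$, and (L.ii) follows.

Theorem \ref{t1} and Corollary \ref{c1} therefore apply in the following cases, for
every $\mu$, $d$ and $p$.

\paragraph{Quantile regression.} Take $\ell(y,t)=(y-t)(\alpha-1\{y<t\})$ with
$0<\alpha<1$. It suffices that $\E|Y|<\infty$ and that the conditional
$\alpha$-quantile is almost surely unique. No conditional density is needed. Huber's
loss is handled in the same way.

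\paragraph{Local likelihood.} For binary $Y$ take $\ell(y,t)=\log(1+e^t)-yt$, and
assume that $\eta(x):=\PP\{Y=1\mid X=x\}$ lies in $(0,1)$ almost everywhere. By bounded
convergence, Corollary \ref{c1} gives
$$
\int\bigl|(1+e^{-\hat\theta_n})^{-1}-\eta\bigr|\,d\mu\longrightarrow0\quad\text{a.s.}
$$
For counts take $\ell(y,t)=e^t-yt+y\log y-y$. Here it suffices that
$\E[Y\log^+Y]<\infty$ and $\E[Y|X]>0$ almost surely, and then
$\theta(x)=\log\E[Y|X=x]$.

\paragraph{Least squares.} For $\ell(y,t)=(y-t)^2$, the setting of \cite{DEM}, the only
assumption is $\E Y^2<\infty$. If $|Y|\le c$ and the fitted value is truncated to
$[-c,c]$, the convergence also holds in $L_2(\mu)$.

\paragraph{Bounded losses.} Convexity is not required in Theorem \ref{t1}. Let
$\ell(y,t)=\rho(y-t)$, where $\rho:\R\to[0,1]$ is continuous and $\rho(\pm\infty)=1$,
as for Tukey's biweight. If $R(x,\cdot)$ has a unique minimizer on $\R$, its minimum is
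less than $1=R(x,\pm\infty)$. So both conditions hold, with no moment assumption. The
result concerns global minimizers of (\ref{crit}), not arbitrary stationary points.

\section{Appendix}

The first tool is the well-known ``one-third trick''.\medskip

\noindent\textbf{Lemma A.1} \textit{For $\alpha\in\{0,1/3\}^d$ and $j\in\mathbb Z$, let}
$$
\cD^\alpha_j:=\bigl\{2^{-j}\bigl([0,1)^d+z+(-1)^j\alpha\bigr):z\in\mathbb Z^d\bigr\}.
$$
\textit{Each cube of $\cD_j^\alpha$ is a union of $2^d$ cubes of $\cD_{j+1}^\alpha$.
Every set of diameter less than $2^{-j}/3$ lies in a cube of $\cD_j^\alpha$ for some
$\alpha$.}\medskip

The first statement holds because $3\alpha\in\mathbb Z^d$. For the second, note that in
each coordinate the endpoints of the two systems of intervals are at least $2^{-j}/3$
apart. A shorter closed interval therefore avoids the endpoints of one system.\medskip

\noindent\textbf{Inequality A.1} \textit{Let $\mathcal V$ be a vector space of
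dimension $v$ of Borel functions on $\Omega$. Let $F(y,t)$ be Borel, with values in
$[0,M]$, and $M$-Lipschitz in $\arctan t$. For every $\varepsilon>0$ there is a
constant $A=A(\varepsilon,M)$ such that}
$$
\PP\Bigl\{\sup_{f\in\mathcal V}\Bigl|\int1_\Omega(x)F(y,f(x))\,d(P_n-P)\Bigr|
>\varepsilon\Bigr\}\le8A^{v+1}\exp\Bigl(-\frac{n\varepsilon^2}{128M^2}\Bigr).
$$

This follows from Theorems 9.1, 9.4 and 9.5 of \cite{GKKW}. The subgraphs of the
bounded functions $\arctan f$, $f\in\mathcal V$, form a class of Vapnik--Chervonenkis
dimension at most $v+1$. At any fixed radius, the empirical $L_1$ covering numbers of
these functions are therefore at most exponential in $v+1$. The Lipschitz condition
transfers this bound to the integrands.

\begin{thebibliography}{99}\small

\bibitem{AHV} P. K. Agarwal, S. Har-Peled and K. R. Varadarajan. Approximating extent
measures of points. \emph{J. ACM} 51 (2004).

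\bibitem{AA} T. Ando and I. Amemiya. Almost everywhere convergence of prediction
sequence in $L_p$ $(1<p<\infty)$. \emph{Z. Wahrsch. Verw. Gebiete} 4 (1965).

\bibitem{AK} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive
routing. \emph{J. Comput. System Sci.} 74 (2008).

\bibitem{BL} P. J. Bickel and B. Li. Local polynomial regression on unknown manifolds.
arXiv:0708.0983 (2007).

\bibitem{Chan} T. M. Chan. Faster core-set constructions and data-stream algorithms in
fixed dimensions. \emph{Comput. Geom.} 35 (2006).

\bibitem{Cha} P. Chaudhuri. Nonparametric estimates of regression quantiles and their
local Bahadur representation. \emph{Ann. Statist.} 19 (1991).

\bibitem{CT} A. Culiuc and S. Treil. The Carleson embedding theorem with matrix
weights. \emph{Int. Math. Res. Not.} (2019).

\bibitem{DW} L. Devroye and T. J. Wagner. Distribution-free consistency results in
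nonparametric discrimination and regression function estimation. \emph{Ann. Statist.}
8 (1980).

\bibitem{DEM} J. Dony, U. Einmahl and D. M. Mason. Uniform in bandwidth consistency of
local polynomial regression function estimators. arXiv:math/0601548 (2006).

\bibitem{EM} U. Einmahl and D. M. Mason. Uniform in bandwidth consistency of
kernel-type function estimators. \emph{Ann. Statist.} 33 (2005).

\bibitem{FG} J. Fan and I. Gijbels. \emph{Local Polynomial Modelling and Its
Applications}. Chapman and Hall, 1996.

\bibitem{Gai} S. Ga\"{\i}ffas. Convergence rates for pointwise curve estimation with a
degenerate design. arXiv:math/0410354 (2004).

\bibitem{GS} E. Guerre and C. Sabbah. Uniform bias study and Bahadur representation for
local polynomial estimators of the conditional quantile function. \emph{Econometric
Theory} 28 (2012).

\bibitem{GKKW} L. Gy\"orfi, M. Kohler, A. Krzy\.zak and H. Walk. \emph{A
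Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.

\bibitem{KV} A. Kalai and S. Vempala. Efficient algorithms for online decision
problems. \emph{J. Comput. System Sci.} 71 (2005).

\bibitem{Koh} M. Kohler. Universal consistency of local polynomial kernel regression
estimates. \emph{Ann. Inst. Statist. Math.} 54 (2002).

\bibitem{KKW} M. Kohler, A. Krzy\.zak and H. Walk. Strong consistency of automatic
kernel regression estimates. \emph{Ann. Inst. Statist. Math.} 55 (2003).

\bibitem{NPST} F. Nazarov, S. Petermichl, K. A. \v{S}kreb and S. Treil. The
matrix-weighted dyadic convex body maximal operator is not bounded. arXiv:2201.10337
(2022).

\bibitem{PPR} S. Petermichl, S. Pott and M. C. Reguera. A matrix weighted bilinear
Carleson lemma and maximal function. arXiv:1811.05838 (2018).

\bibitem{SZ} M. Schafgans and V. Zinde-Walsh. Multivariate kernel regression in vector
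and product metric spaces. arXiv:2601.03750 (2026).

\bibitem{Sto} C. J. Stone. Consistent nonparametric regression. \emph{Ann. Statist.} 5
(1977).

\bibitem{TH} R. Tibshirani and T. Hastie. Local likelihood estimation. \emph{J. Amer.
Statist. Assoc.} 82 (1987).

\bibitem{Tsy} A. B. Tsybakov. Robust reconstruction of functions by the
local-approximation method. \emph{Probl. Inf. Transm.} 22 (1986).

\bibitem{Wal} A. Wald. Note on the consistency of the maximum likelihood estimate.
\emph{Ann. Math. Statist.} 20 (1949).

\end{thebibliography}

\end{document}
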